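# On the Number of Samples Needed by Importance Weighted Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighted variational inference fits a latent variable model to $n$ observations using $k$ importance samples per observation. Chérief-Abdellatif, Douc, Doucet and Marival proved that it is as efficient as maximum likelihood when $k\gg n^{\delta/2}$, where $\delta\in(1,2)$ reflects the moments of the score, and interpreted this as a phase transition. We show that under their moment conditions $k\gg\sqrt n$ suffices for every $\delta$, and that this order cannot be lowered. We then locate the transitions that do occur. For consistent estimators in regular models whose weights have $p>1$ moments and whose scores have $\alpha\ge2$ moments, we find the exact worst-case order of $k$ needed for efficiency. There are four regimes, and weights of finite variance can require $n\log n$ samples. These lower bounds hold in well-specified models. In two of the regimes, if misspecification is allowed, the exponent cannot be lowered by any algorithm that sees only polynomially many batches of $k$ weights at randomly chosen, unlabelled observations.

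## 1. Introduction

Let $p_\theta(x,z)$ be the joint density of an observation $x$ and a latent variable $z$, with intractable marginal $p_\theta(x)$. Importance Weighted Variational Inference (IWVI), due to Burda et al. (2016), replaces $\log p_\theta(x)$ by the expected logarithm of an average of $k$ importance weights. Its cost grows with $k$. This paper asks how large $k$ must be, as a function of the number $n$ of observations, for the replacement to have no first-order statistical effect.

### 1.1. Efficiency of Importance Weighted Variational Inference

For a fixed observation and sufficiently light tails, the gap between the log-likelihood and the IWVI objective is of order $1/k$ (Maddison et al., 2017; Nowozin, 2018). The resulting estimator was analysed by Chérief-Abdellatif, Douc, Doucet and Marival (2025), hereafter CDDM. They prove consistency whenever $n\wedge k\to\infty$.

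Their efficiency theorem assumes moments of order $\alpha>2$ for the score and of order $2\delta$ for the weights, where $\delta=\alpha/(\alpha-1)$, together with conditions on second derivatives. It requires $k/n^{\delta/2}\to\infty$. The exponent ranges between $1/2$ and $1$, which they describe as a phase transition. They give no lower bound, so their result leaves open whether the transition belongs to the estimator or to the proof.

### 1.2. Simulated likelihood and self-normalized importance sampling

Under strong regularity conditions, maximum simulated likelihood is efficient for $k\gg\sqrt n$ with independent draws (Lee, 1995), and for $k\gg n$ with shared draws (Sung and Geyer, 2007). Kristensen and Salanié (2017) correct its leading bias, and Nowozin (2018) applies the jackknife to IWVI.

The gradient of the IWVI objective is the mean of a self-normalized importance sampling estimator. Agapiou et al. (2017) bound the bias of such estimators by $O(1/k)$. Deligiannidis et al. (2024) and Daudel and Roueff (2024) identify the $1/k$ term when the weight has a negative moment and the squared weight times the test function is integrable. These results suggest a $\sqrt n$ threshold for light tails. They concern a single target and proposal, whereas the estimator also depends on the worst observations in the sample and on how quickly the weights vary with $\theta$.

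### 1.3. Outline and contributions

- In Section 2 we determine the worst-case efficiency threshold under $p>1$ moments of the weights and $\alpha\ge2$ moments of the score. Theorem 1 gives sufficiency for consistent estimators in regular models. Theorem 2 gives matching well-specified examples, with no loss of logarithmic factors.
- In Section 3 we show that the moment conditions of CDDM give the threshold $\sqrt n$ for every $\alpha>2$. Thus no transition occurs under those conditions.
- In Section 4 we prove a lower bound, in misspecified models, for all algorithms that use only polynomially many unlabelled batches of $k$ weights. Its exponent equals that of IWVI in two of the four regimes.

The proofs are in the appendices.

### 1.4. Notations and background

The observations $x_1,\dots,x_n$ are i.i.d. with law $\mathbb P_\star$, which need not belong to the model. Write $\xi=(\theta,\phi)\in\Xi=\Theta\times\Phi$, where $\Theta\subset\mathbb R^d$ and $\phi$ indexes a proposal $q_\phi(z|x)$. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_s$ refer to the importance samples with $x$ fixed, and a bar over a weight denotes the average of $k$ independent copies. The ratio
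$$r_\xi^x(z)=\frac{p_\theta(z|x)}{q_\phi(z|x)}$$
is assumed positive with mean one. Put
$$d_k(\xi,x)=-\mathbb E\log\bar r_\xi^x\ge0,\qquad D_n^k(\xi)=\frac1n\sum_{i=1}^nd_k(\xi,x_i),\qquad \ell_n(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(x_i).$$
The IWVI estimator $\tilde\xi_n=(\tilde\theta_n,\tilde\phi_n)$ maximizes $\ell_n(\theta)-D_n^{k_n}(\xi)$.

We always set $\delta=\alpha/(\alpha-1)$ and $\chi(u)=1/(1+e^{-u})$. The positive constants $c,C$ may change from line to line and never depend on $n$, $k$ or $x$. Suprema are replaced by measurable majorants where necessary.

## 2. The efficiency threshold

### 2.1. Sufficient number of samples

We use the following assumptions, with $p>1$ and $\alpha\ge2$.

**(B1)** On a closed ball $\mathsf B\subset\Theta$ centred at $\theta^\star$, the map $\theta\mapsto\log p_\theta(x)$ is twice continuously differentiable, and $\mathbb E_\star\sup_{\mathsf B}\|\nabla^2\log p_\theta(x)\|<\infty$. The vector $\nabla\log p_{\theta^\star}(x)$ has mean zero and finite covariance $J_1$. The matrix $J_2=\mathbb E_\star\nabla^2\log p_{\theta^\star}(x)$ is negative definite.

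**(B2)** The objective is finite at $\tilde\xi_n$, and $\tilde\theta_n\to\theta^\star$ in probability.

**(B3)** The score $s_\theta=\nabla_\theta\log p_\theta(x,z)$ is continuous on $\mathsf B$ and integrable under each proposal. Moreover $\mathbb E_\star H(x)<\infty$, where
$$H(x)=\sup_{\xi\in\mathsf B\times\Phi}\mathbb E\big[(r_\xi^x)^p+|s_\theta-\mathbb Es_\theta|^\alpha\big].$$

Assumption (B1) is the usual regularity condition for maximum likelihood. Sufficient conditions for consistency are given in Theorem 1 of CDDM. Since the score in (B3) is centred, it is enough to check the moment for either $\nabla_\theta\log p_\theta(x,z)$ or $\nabla_\theta\log p_\theta(z|x)$. We need no reparameterization, no second derivative of the weights, and no convergence of $\tilde\phi_n$.

We call the estimator *efficient* if
$$\sqrt n(\tilde\theta_n-\theta^\star)\rightsquigarrow\mathcal N(0,J_2^{-1}J_1J_2^{-1}).$$
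Set
$$\gamma=p-1-p/\alpha,\qquad\beta=\alpha(1-2/p),$$
and define $\tau_n$ by the following table.

| Regime | Conditions | $\tau_n$ |
|---|---|---|
| I | $\frac2p+\frac1\alpha\le1$ | $n^{1/2}$ |
| II | $\frac2p+\frac1\alpha>1$, $\ \frac1p+\frac2\alpha\le1$ | $n^{1/(2\gamma)}$ |
| III | $\frac2p+\frac1\alpha>1$, $\ \frac1p+\frac2\alpha>1$, $\ p>2$ | $n^{1-\beta/2}$ |
| IV | $\frac1p+\frac2\alpha>1$, $\ p\le2$ | $n^{1/(p-1)}\log n$ |

**Theorem 1.** *Let $p>1$ and $\alpha\ge2$, and assume (B1)–(B3). If $k_n/\tau_n\to\infty$, then $\tilde\theta_n$ is efficient.*

The proof is in Appendix A.

### 2.2. Necessary number of samples

The order $\tau_n$ is exact in every regime.

**Theorem 2.** *Let $p>1$ and $\alpha\ge2$. Let $k_n\to\infty$ satisfy $\liminf k_n/\tau_n=0$. There is a well-specified model with $\Theta=[-1,1]$ and a single proposal, satisfying (B1)–(B3), such that along a subsequence*
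$$\sqrt n(\tilde\theta_n-\theta^\star)\to+\infty\quad\text{in probability}.$$
*The model may depend on the sequence $(k_n)$, but it does not change with $n$. Its likelihood is that of the Gaussian location model.*

The construction is in Appendix B. The two theorems leave undecided only those sequences $k_n\to\infty$ with $0<\liminf k_n/\tau_n<\infty$. Three cases illustrate the result.

- Third moments of the weights and of the score already give the threshold $\sqrt n$.
- For $\alpha=2$ and $2<p<4$, the threshold is $n^{2/p}$. Every exponent between $1/2$ and $1$ therefore occurs.
- For $p=2$, the threshold is $n^{\alpha/(2\alpha-4)}$ if $\alpha\ge4$, and $n\log n$ if $2\le\alpha<4$. Even $k\gg n$ can be insufficient for weights of finite variance.

Informally, each regime has its own obstruction. In I it is the gradient of the variance of the weights. In II it comes from weights of order $k$. In III it comes from smaller weights that change appreciably when $\theta$ moves by about $n^{-1/2}$. In IV the worst observations need about $n^{1/(p-1)}$ draws to reach the bulk of their posterior. The objective is an expectation, so it also charges the event that all the draws miss. Making this event polynomially unlikely costs the factor $\log n$.

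## 3. The threshold under the conditions of CDDM

The pair $(p,\alpha)=(2\delta,\alpha)$ used by CDDM lies exactly on the boundary of regime I. Their conditions involve products of conditional norms, some at a single parameter value, so Theorem 1 does not apply directly. We treat them separately.

**(B4)** The samples can be written $z=g_\phi(x,\epsilon)$ with the law of $\epsilon$ fixed, and $U_\xi=r_\xi^x(g_\phi(x,\epsilon))$ is twice differentiable in $\xi$. The estimator $\tilde\xi_n$ converges in probability to an interior point $\xi^\star=(\theta^\star,\phi^\star)$ of the finite-dimensional set $\Xi$. For some $\alpha>2$ we have $\mathbb E_\star K(x)<\infty$, where
$$
\begin{aligned}
K(x)={}&\|U_{\xi^\star}\|_{2\delta}^2\Big\|\frac{\nabla U_{\xi^\star}}{U_{\xi^\star}}\Big\|_\alpha+\|U_{\xi^\star}\|_{2\delta}\|\nabla U_{\xi^\star}\|_2\\
&+\sup_{\xi\in\Xi}\Big\{\|U_\xi\|_{2\delta}^2\Big\|\frac{\nabla^2U_\xi}{U_\xi}\Big\|_\alpha+\|U_\xi\|_{2\delta}\|\nabla^2U_\xi\|_2+\|\nabla U_\xi\|_2^2\Big\}.
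\end{aligned}
$$

Assumption (B4) follows from (A6), (A7) and (A9)(ii)–(iv) of CDDM, since the five terms are bounded by their $M_0$, $N_0$, $M_1$, $N_1$ and $N_2^2$. Assumption (B1) is their (A8), with the usual requirements of a continuous Hessian, a centred score and a negative definite $J_2$ made explicit.

**Theorem 3.** *Assume (B1), (B2) and (B4). If $k_n/\sqrt n\to\infty$, then $\tilde\theta_n$ is efficient. Conversely, if $k_n\to\infty$ and $\liminf k_n/\sqrt n=0$, efficiency fails in some model satisfying these assumptions.*

The proof is in Appendix C. The exponent $\delta/2$ of CDDM comes from a factor $k^{1/\alpha}$ in their bound on a self-normalized average. That bound is needed only when the average weight is below $1/2$, and this event is rare enough to absorb the factor.

## 4. A lower bound beyond IWVI

One might hope to lower the threshold by correcting the objective. We consider a class of procedures that allows arbitrary corrections computed from $k$ weights.

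Fix a proposal $q$. A *batch* is obtained by drawing an index $I$ uniformly from $\{1,\dots,n\}$, drawing fresh samples $z^1,\dots,z^k$ from $q(\cdot|x_I)$, and returning the $k$ functions
$$\theta\mapsto p_\theta(x_I,z^\ell)/q(z^\ell|x_I),\qquad 1\le\ell\le k.$$
Nothing else is returned, not even $I$. A *$k$-sample method* is any possibly randomized function of a collection of batches, drawn independently given the data.

Stochastic gradient training, with observations sampled with replacement, is such a method whenever the objective is a function of the $k$ weights. This covers IWVI, its jackknife corrections of any order (Nowozin, 2018), and the VR-IWAE bound (Daudel et al., 2023). It does not cover methods that use observation labels to pool batches, or that devote more than $k$ draws to a chosen observation.

**Theorem 4.** *Let $p>1$, $\alpha\ge2$, $Q>0$ and*
$$0\le\kappa<\kappa_0:=\frac1{\max(2\gamma,\,p-1)}.$$
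*There is $\varepsilon>0$ such that, for each large $n$, one can find a model with a single proposal and two data laws $\mathbb P_0,\mathbb P_1$ outside the model, with the following properties.*

1. *Each $\mathbb P_i$ satisfies (B1) and (B3) at the unique maximizer $\theta_i^\star$ of its expected log-likelihood. The expectations in those assumptions, and $\|J_2^{-1}\|$, are bounded in terms of $(p,\alpha)$ alone.*
2. *Uniformly over $k$-sample methods $\check\theta_n$ with $k\le n^\kappa$ and at most $n^Q$ batches,*
$$\max_{i=0,1}\mathbb P_i\big(|\check\theta_n-\theta_i^\star|\ge n^{-1/2+\varepsilon}\big)\ge\tfrac12-o(1).$$

In regimes II and IV, $\kappa_0$ is the exponent of $\tau_n$. There, no $k$-sample method with a polynomial budget improves on the worst-case exponent of IWVI. In regimes I and III, $\kappa_0$ can be smaller, and we do not determine the best exponent for general methods.

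The proof, in Appendix D, uses moment matching, a technique from functional estimation (Lepski et al., 1999; Cai and Low, 2011).

## Appendix A. Proof of Theorem 1

Let $F(u)=u-1-\log u$, so that $d_k(\xi,x)=\mathbb EF(\bar r_\xi^x)$. Write $F=F_0+F_1$, where
$$F_0(1)=0,\qquad F_0'(u)=1-\frac1{u\vee(1/2)}.$$
Then $F_1$ is nonnegative, vanishes on $[1/2,\infty)$, and satisfies
$$|uF_1'(u)|\le\mathbf 1\{u<1/2\}.\tag{1}$$
The contribution of $F_0$ is controlled by Lemma 2 of Appendix E, and the probability that $F_1$ contributes is controlled by Lemma 3.

In regimes I, II, III and IV respectively, set
$$(a,b)=(1,1),\qquad(\gamma,1),\qquad(1,\beta),\qquad(p-1,0).$$
In all cases,
$$0<a\le1,\qquad0\le b\le1,\qquad\frac{1+a}p+\frac b\alpha\le1.\tag{2}$$
We may assume that $\mathsf B$ has diameter at most one.

**Proposition 1.** *Assume (B3). Fix $x$ with $H=H(x)<\infty$, and put $\rho=H^{1/(p-1)}\ge1$. Let $\phi\in\Phi$, $\theta,\theta'\in\mathsf B$ and $h=|\theta-\theta'|$. If $d_k(\theta,\phi,x)<\infty$, then*
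$$|d_k(\theta',\phi,x)-d_k(\theta,\phi,x)|\le CHh^bk^{-a}+CkH\rho\,e^{-ck/\rho}.$$
*The last term can be omitted in regimes I and II. The constants depend only on $(p,\alpha)$.*

*Proof.* Let $U$ and $U'$ be the ratios at $(\theta,\phi)$ and $(\theta',\phi)$, evaluated at the same $z$, and let $R=U\vee U'$. Integrating the centred score along the segment from $\theta$ to $\theta'$ gives
$$\log U'-\log U=\Delta+c_0,\qquad\sigma:=\|\Delta\|_\alpha\le hH^{1/\alpha}=h\rho^{(p-1)/\alpha},$$
where $c_0$ does not depend on $z$.

*The constant $c_0$.* For $T>0$ and $\mu=\mathbb E[U\wedge T]$, Jensen's inequality gives
$$1=e^{c_0}\mathbb E[Ue^\Delta]\ge e^{c_0}\mu\exp\big(\mathbb E[(U\wedge T)\Delta]/\mu\big).$$
The same argument with $U$ and $U'$ exchanged bounds $-c_0$. Taking $T$ as in Lemma 3, we obtain
$$|c_0|\le C(1+\rho\sigma).\tag{3}$$
In regimes I–III we have $\delta\le p$. This follows from (2) in I and II, and from $\delta\le2<p$ in III. Lemma 3 then gives $\|U\|_\delta\vee\|U'\|_\delta\le\rho^{1/\alpha}$. We may therefore take $T=\infty$ and get
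$$|c_0|\le\rho^{1/\alpha}\sigma\le h\rho^{p/\alpha}.\tag{4}$$

*The term $F_0$.* Since $|U-U'|\le R(1\wedge|\Delta+c_0|)$, Lemma 2 gives
$$|\mathbb EF_0(\bar U')-\mathbb EF_0(\bar U)|\le4k^{-a}\,\mathbb E\big[R^{1+a}|\Delta+c_0|^b\big].$$
In regime IV the last expectation is $\mathbb ER^p\le2H$. In the other regimes, Hölder's inequality, Lemma 3, (2) and (4) give
$$\mathbb E[R^{1+a}|\Delta|^b]\le(2H)^{(1+a)/p}\sigma^b\le2Hh^b,\qquad|c_0|^b\,\mathbb ER^{1+a}\le2h^b\rho^{a+bp/\alpha}\le2Hh^b.$$
Thus $F_0$ contributes at most $CHh^bk^{-a}$.

*The term $F_1$.* By (1),
$$|F_1(\bar U')-F_1(\bar U)|\le\Big(\max_{\ell\le k}|\Delta_\ell|+|c_0|\Big)\mathbf 1\{\bar U\wedge\bar U'<1/2\}.$$
The maximum has $L^\alpha$ norm at most $k^{1/\alpha}\sigma$. By Hölder's inequality and Lemma 3, the expectation of the right side is at most
$$C(k^{1/\alpha}\sigma+|c_0|)\,e^{-ck/\rho}.$$
By (3), this is always at most $CkH\rho\,e^{-ck/\rho}$. In regimes I and II, where $b=1$, we use (4) and (2) to bound it by
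$$Ch\rho^{p/\alpha}\{1+(k/\rho)^{1/\alpha}\}e^{-ck/\rho}\le Ch\rho^{p/\alpha}(\rho/k)^a\le CHhk^{-a}.\qquad\square$$

*Proof of Theorem 1.* By (B1) and the uniform law of large numbers, there is a ball around $\theta^\star$ on which $\nabla^2\ell_n\preceq-c\,\mathrm{Id}$ with probability tending to one. The usual Taylor expansion shows that the maximizer $\hat\theta_n$ of $\ell_n$ on this ball is interior with probability tending to one, and is efficient (van der Vaart, 1998, Chapter 5).

Put $h_n=|\tilde\theta_n-\hat\theta_n|$. By (B2), and by comparing the objective at $\tilde\xi_n$ and at $(\hat\theta_n,\tilde\phi_n)$, with probability tending to one we have
$$ch_n^2\le\ell_n(\hat\theta_n)-\ell_n(\tilde\theta_n)\le D_n^{k_n}(\hat\theta_n,\tilde\phi_n)-D_n^{k_n}(\tilde\theta_n,\tilde\phi_n).\tag{5}$$

We have $n^{-1}\sum_iH(x_i)=O_P(1)$. Also $\max_iH(x_i)\le n$ with probability tending to one, because $n\mathbb P_\star(H>n)\to0$. With $y_n=k_nn^{-1/(p-1)}$, Proposition 1 therefore gives
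$$h_n^2\le O_P(1)\,h_n^bk_n^{-a}+O_P(1)\,n^{2/(p-1)}y_ne^{-cy_n},$$
where the last term is absent in regimes I and II.

In regime IV, $y_n/\log n\to\infty$ by assumption. The same holds in III, because there $\alpha<2p/(p-1)$ and hence $1-\beta/2>1/(p-1)$. The last term is thus $o_P(1/n)$, and
$$h_n=O_P\big(k_n^{-a/(2-b)}\big)+o_P(n^{-1/2}).$$
In every regime $\tau_n\ge n^{(2-b)/(2a)}$ for $n\ge3$. Hence $h_n=o_P(n^{-1/2})$. $\square$

## Appendix B. Proof of Theorem 2

We first define a family of posteriors, which we call blocks. A block has parameters $t\ge4$, $L\ge1$ and $h\in(0,1]$. The proposal is uniform on $[0,1]$, and $A,A'$ are disjoint subintervals of length $1/t$. Put
$$\eta=e^{-2-L},\qquad m=1-\eta(1-2/t),\qquad g=g(\theta)=\eta e^{L\chi(\theta/h)}\in(\eta,e^{-2}),$$
and
$$r_\theta(z)=\begin{cases}tm(1-g),&z\in A,\\ tmg,&z\in A',\\ \eta,&\text{otherwise.}\end{cases}$$
This is a probability density with $\eta\le r_\theta\le t$. Its score vanishes outside $A\cup A'$ and is bounded by $L/h$. Consequently,
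$$\mathbb Er_\theta^p\le t^{p-1},\qquad\mathbb E|\partial_\theta\log r_\theta|^\alpha\le\frac2t\Big(\frac Lh\Big)^\alpha,\qquad0\le d_k(\theta)\le L+2.\tag{6}$$

**Lemma 1.** *The gap $d_k(\theta)$ of a block is nonincreasing in $\theta$ for every $k$. If $k\ge t$ and $|\theta|\le h$, then for an absolute constant $c$,*
$$-\partial_\theta d_k(\theta)\ge c\,\frac{Lt}{hk}\max(e^{-L},e^{-4k/t}).$$

*Proof.* Let $N$ and $N'$ count the draws in $A$ and $A'$. The sum of the weights is
$$S=tm\{(1-g)N+gN'\}+\eta(k-N-N').$$
Let $S'$ be the same expression with $N$ and $N'$ exchanged, so that $S'-S=tm(1-2g)(N'-N)$. Since $(N,N')$ is exchangeable and $(1-2g)m^2\ge1/2$,
$$-\partial_gd_k=\frac{tm}2\,\mathbb E\Big[(N'-N)\Big(\frac1S-\frac1{S'}\Big)\Big]\ge\frac{t^2}4\,\mathbb E\frac{(N'-N)^2}{SS'}\ge0.\tag{7}$$
This proves monotonicity. For $k\ge t$, we bound the last expectation in two ways.

First, $SS'\le S_0^2$, where $S_0=(S+S')/2$. The variable $S_0$ is a function of $N+N'$ and is a sum of $k$ independent terms of mean one, each at most $t$. Given $N+N'$, the mean of $(N'-N)^2$ is $N+N'$. Exchangeability of the draws and Jensen's inequality give
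$$\mathbb E\frac{(N'-N)^2}{SS'}\ge\mathbb E\frac{N+N'}{S_0^2}=\frac{2k}t\,\mathbb E[S_0^{-2}\mid z^1\in A\cup A']\ge\frac{2k}{t(k+t)^2}\ge\frac1{2kt}.$$

Second, the event $\{N=0,N'=1\}$ has probability $(k/t)(1-2/t)^{k-1}\ge(k/t)e^{-4k/t}$. On this event, $S\le g(k+t)$ and $S'\le k+t$. The expectation is therefore also at least $e^{-4k/t}/(4gkt)$.

It remains to multiply (7) by $\partial_\theta g=gL\chi'(\theta/h)/h$, and to use $g\ge e^{-2-L}$ and $\chi'\ge1/6$ on $[-1,1]$. $\square$

*Proof of Theorem 2.* Restrict $n$ to a subsequence on which $k_n/\tau_n\to0$, and write $k=k_n$.

*Choice of parameters.* Fix $\varepsilon\in(0,1)$ and choose a block as follows.

| Regime | $t$ | $h$ | $L$ |
|---|---|---|---|
| I | $4$ | $1$ | $1$ |
| II | $k$ | $t^{-p/\alpha}$ | $1$ |
| III | $k\wedge(\varepsilon^2n)^{\alpha/(2p)}$ | $t^{-p/\alpha}$ | $1$ |
| IV | $k\wedge(\varepsilon^2n)^{1/(p-1)}$ | $t^{-(p-1)/2}$ | $t^\omega$ |

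Here $\omega=\min\{p/\alpha-(p-1)/2,\ p-1\}$, which is positive in regime IV. For large $n$, every row satisfies
$$4\le t\le k,\qquad L/h\le t^{p/\alpha},\qquad L\le t^{p-1}.\tag{8}$$
Set
$$\pi=\varepsilon t^{1-p},\qquad\Gamma=\pi\,\frac{Lt}{hk}\max(e^{-L},e^{-4k/t}).$$
We claim that for all sufficiently large $n$ in the subsequence,
$$\min(n\pi,\ \sqrt n\,h,\ \sqrt n\,\Gamma)\ge1/\varepsilon.\tag{9}$$

In regime I, $\pi$ and $h$ are fixed and $\Gamma\ge c\varepsilon/k$. The claim follows from $k=o(\sqrt n)$.

In regime II, $k^\gamma=o(\sqrt n)$, $p-1\le2\gamma$ and $p/\alpha\le\gamma$. Since $\Gamma\ge c\varepsilon k^{-\gamma}$, all three quantities in (9) diverge.

In regime III, $\sqrt n\,h\ge1/\varepsilon$ by construction, and $n\pi\to\infty$ because $\alpha(p-1)<2p$. Also $\Gamma\ge c\varepsilon t^{1-\gamma}/k$. If $t=k$, then $\sqrt n\ge k^{p/\alpha}$, so $\sqrt n\,\Gamma\ge c\varepsilon k^{p/\alpha-\gamma}$. This diverges because $\gamma<p/\alpha$. If $t<k$, the identity $(1-\gamma)\alpha/p=1-\beta$ gives $\sqrt n\,\Gamma\ge c\varepsilon^{2-\beta}\tau_n/k$, which also diverges.

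In regime IV, $t^{p-1}\le\varepsilon^2n$ gives the first two bounds, as well as $\sqrt n\,\pi/h\ge1$. Hence
$$\sqrt n\,\Gamma\ge t^\omega(t/k)e^{-4k/t}\ge t^\omega e^{-5k/t}.$$
Here $t\to\infty$. Either $k/t=1$, or $k/t=o(\log n)$ and $\log t\asymp\log n$. Thus $k/t=o(\log t)$ and the right side diverges. This proves (9).

*The model.* For $\varepsilon_j=2^{-j}$, choose increasing $n_j$ satisfying (8) and (9), and index the corresponding parameters by $j$. Since $\sum_j\pi_j\le1$, there are disjoint intervals $I_j\subset[0,1]$ of lengths $\pi_j$. For $x=(y,u)\in\mathbb R\times[0,1]$, define
$$p_\theta(x,z)=\mathcal N(y;\theta,1)\,r_\theta^u(z),$$
where $r^u_\theta$ is block $j$ if $u\in I_j$, and $r_\theta^u=1$ if $u$ lies in no $I_j$. Let the data come from $\theta^\star=0$.

The marginal density is $\mathcal N(y;\theta,1)$, so (B1) holds. By (6) and (8), $H\le Ct_j^{p-1}$ on $I_j$. Hence $\mathbb E_\star H\le1+C\sum_j\varepsilon_j$, and (B3) holds.

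Let $\bar y_n$ be the mean of the $y_i$. Up to a constant, the objective is
$$-\tfrac12(\theta-\bar y_n)^2-D_n^k(\theta).\tag{10}$$
The gap of each block tends to zero as $k\to\infty$, because its weights are bounded above and away from zero. Since $\sum_j\pi_j(L_j+2)<\infty$, dominated convergence gives $\mathbb E_\star D_n^{k_n}(0)\to0$ along the full sequence. Comparing (10) at $\tilde\theta_n$ and at $0$ gives $(\tilde\theta_n-\bar y_n)^2\le\bar y_n^2+2D_n^{k_n}(0)$. This proves (B2).

*Failure of efficiency.* Take $n=n_j$. By (9), with probability tending to one at least $n\pi_j/2$ observations have $u\in I_j$. Lemma 1 then gives $-\partial_\theta D_n^k\ge0$ everywhere, and $-\partial_\theta D_n^k\ge c_1\Gamma_j$ on $[-h_j,h_j]$ for an absolute constant $c_1>0$.

Put $w_j=\frac12\min(h_j,c_1\Gamma_j)$. By (9), $\sqrt{n_j}\,w_j\to\infty$, so $|\bar y_n|\le w_j$ with probability tending to one. On these two events, the derivative of (10) is positive on $[-1,w_j)$. Therefore $\tilde\theta_{n_j}\ge w_j$. $\square$

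## Appendix C. Proof of Theorem 3

**Proposition 2.** *Assume (B4). There is a ball $\mathsf V$ around $\xi^\star$ such that, for $\xi,\xi'\in\mathsf V$ with $d_k(\xi,x)<\infty$,*
$$|d_k(\xi',x)-d_k(\xi,x)|\le CK(x)\,|\xi-\xi'|/k.$$

*Proof of Theorem 3.* With probability tending to one, both $\tilde\xi_n$ and $(\hat\theta_n,\tilde\phi_n)$ lie in $\mathsf V$. Proposition 2 and (5) then give $h_n=O_P(1/k_n)$, which proves sufficiency.

For the converse, take the regime I model of Appendix B. All its blocks have $(t,h,L)=(4,1,1)$, so the ratio, its reciprocal and its first two derivatives are uniformly bounded. Add a parameter $\phi\in[-1,1]$ that has no effect on the proposal, and select $\tilde\phi_n=0$. Then (B4) holds for every $\alpha>2$. $\square$

*Proof of Proposition 2.* Choose $\varrho\in(0,1/4]$ so that the closed ball $\mathsf V'$ of radius $2\varrho$ around $\xi^\star$ lies in the interior of $\Xi$. Let $\mathsf V$ be the concentric ball of radius $\varrho$. Fix $x$ with $K=K(x)<\infty$. Along any fixed segment in $\mathsf V'$, the Hessian $\nabla^2U_\xi$ is almost surely integrable, so $\nabla U_\xi$ is absolutely continuous.

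Put $\zeta=\inf_{\mathsf V'}\|U_\xi\|_{2\delta}\ge1$. If $\zeta=\infty$, finiteness of $K$ forces $U_\xi$ to be constant on $\mathsf V'$ and there is nothing to prove. Otherwise choose $\xi_0\in\mathsf V'$ with $\|U_{\xi_0}\|_{2\delta}\le2\zeta$. Integration along segments gives, for $\xi\in\mathsf V'$,
$$\|U_\xi-U_{\xi_0}\|_2\le\sqrt K,\qquad\|U_\xi\|_2\le2\zeta+\sqrt K,\qquad\|\nabla U_\xi\|_2\le\min(\sqrt K,\,2K/\zeta).$$
Thus $\sup_{\mathsf V'}\|U_\xi\|_2\cdot\sup_{\mathsf V'}\|\nabla U_\xi\|_2\le5K$. Lemma 2 and the Cauchy–Schwarz inequality give the required bound for $F_0$.

To treat $F_1$, put
$$W_\xi=\frac{\nabla\bar U_\xi}{\bar U_\xi},\qquad G_\xi=\frac{\|\nabla^2\bar U_\xi\|}{\bar U_\xi},\qquad A_\xi=\{\bar U_\xi<1/2\},\qquad E=\{\bar U_{\xi_0}<3/4\}.$$
By (1) and integration along the segment from $\xi$ to $\xi'$, it suffices to show that
$$\mathbb E\big[|e\cdot W_\xi|\mathbf 1_{A_\xi}\big]\le CK/k\tag{11}$$
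for every $\xi\in\mathsf V$ and every unit vector $e$.

*Moment bounds.* Apply Lemma 3 with $p=2\delta$ and $\rho^{1+1/\alpha}=\|U_\xi\|_{2\delta}^2$, which is equivalent to $\rho^{2\delta-1}=\mathbb EU_\xi^{2\delta}$. This gives
$$k^{1/\alpha}\,\mathbb P(\bar U_\xi<3/4)^{1/\delta}\le Ck^{1/\alpha}(\rho/k)^{1+1/\alpha}=C\|U_\xi\|_{2\delta}^2/k.$$
As in Lemma 7(i) of CDDM, bounding a weighted average by a maximum gives
$$\|W_\xi\|_\alpha\le k^{1/\alpha}\|\nabla U_\xi/U_\xi\|_\alpha,\qquad\|G_\xi\|_\alpha\le k^{1/\alpha}\|\nabla^2U_\xi/U_\xi\|_\alpha.$$
Since $\|U_{\xi_0}\|_{2\delta}\le2\|U_\xi\|_{2\delta}$ on $\mathsf V'$, the Hölder and Chebyshev inequalities yield, for $\xi\in\mathsf V'$,
$$\mathbb E[G_\xi\mathbf 1_{A_\xi}]+\mathbb E[G_\xi\mathbf 1_E]+\mathbb E[|W_{\xi^\star}|\mathbf 1_E]\le\frac{CK}k,\qquad\mathbb P(A_\xi\setminus E)\le\frac{16K}k.\tag{12}$$

*Two pathwise bounds.* Both use the identity $\nabla W=\nabla^2\bar U/\bar U-WW^\top$. Fix $\xi\in\mathsf V$, and let $Z$ be $|W_{\xi^\star}|$ plus the integral of $G$ along the segment from $\xi^\star$ to $\xi$. In terms of arc length $s\le1/4$ on this segment,
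$$|W(s)|\le Z+\int_0^s|W|^2.$$
If $Z\le1/2$, comparison with the equation $y'=y^2$ gives $|W(s)|\le Z/(1-sZ)\le2Z$. In all cases, therefore,
$$|W_\xi|\wedge1\le2Z.\tag{13}$$

Next we claim that on $A_\xi$,
$$|e\cdot W_\xi|\le\varrho^{-1}+\mathcal I,\qquad\text{where }\ \mathcal I=\int_{-\varrho}^\varrho G_{\xi+se}\mathbf 1_{A_{\xi+se}}\,ds.\tag{14}$$
Let $y(s)=-e\cdot W_{\xi+se}$. After changing the sign of $e$ if necessary, we need only consider the case $y_0:=y(0)-\mathcal I>0$. Let $s_1$ be the first zero of $y$ in $[0,\varrho]$, or $s_1=\varrho$ if there is none. On $[0,s_1]$ the function $\bar U_{\xi+se}$ decreases, so $A_{\xi+se}$ holds. Since $y'\ge y^2-G_{\xi+se}$,
$$y(s)\ge Y(s):=y_0+\int_0^sy^2>0,\qquad0\le s\le s_1.$$
Hence $s_1=\varrho$. Moreover $Y'\ge Y^2$, and integrating $Y'/Y^2$ gives $\varrho\le1/y_0$. This proves (14).

Combining (13) and (14), we get
$$|e\cdot W_\xi|\mathbf 1_{A_\xi}\le\varrho^{-1}(|W_\xi|\wedge1)\mathbf 1_{A_\xi}+\mathcal I\le\varrho^{-1}\big(\mathbf 1_{A_\xi\setminus E}+2Z\mathbf 1_E\big)+\mathcal I.$$
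Taking expectations and applying (12) proves (11). $\square$

## Appendix D. Proof of Theorem 4

Choose $\kappa'\in(\kappa,\kappa_0)$ and an integer $M\ge1$ with $(M+1)(\kappa'-\kappa)>Q$. Put
$$t=n^{\kappa'},\qquad\pi=t^{1-p},\qquad h=t^{-\min\{p/\alpha,\,(p-1)/2\}}.$$
Then
$$n\pi\to\infty,\qquad\pi\le h^2,\qquad h^{-\alpha}\le t^p,\qquad\pi/h=n^{-\kappa'/(2\kappa_0)}.\tag{15}$$

*The model and the data laws.* Let $\Theta=[-1,1]$ and $x=(y,\lambda)\in\mathbb R\times[0,2]$, and let the proposal be uniform on $[0,1]$. For $\lambda\le1$, set
$$p_\theta(x,z)=\tfrac12\mathcal N(y;\theta,1)\big\{1+t\chi(\theta/h)\mathbf 1(z<\lambda/t)\big\}.$$
For $\lambda>1$, set $p_\theta(x,z)=\mathcal N(y;\theta,1)\{1/2-\chi(\theta/h)/4\}$, so that the total mass is one.

Let $m=2M+1$, and let $P_m$ be the Legendre polynomial of degree $m$, which satisfies $|P_m|\le1$ on $[-1,1]$. Let $\mu_i$ have density $1+(-1)^iP_m(2\lambda-1)$ on $[0,1]$. By orthogonality, $\mu_0$ and $\mu_1$ are probability measures with the same first $2M$ moments.

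Under $\mathbb P_i$, an observation is $(\pm1,0)$, with a fair sign, with probability $1-\pi$. Otherwise it is $(0,\lambda)$ with $\lambda\sim\mu_i$, and we call it *rare*.

*Regularity.* An observation that is not rare has $H=1$. For a rare observation the ratio is at most $1+t$, so its $p$-th moment is at most $(1+t)^{p-1}$. Its score equals $y-\theta$ plus a term bounded by $h^{-1}\mathbf 1(z<1/t)$. By (15), $H\le Ct^{p-1}$ for rare observations, and so $\mathbb E_iH\le C$.

For $\lambda\le1$, the marginal density is $\frac12\mathcal N(y;\theta,1)\{1+\lambda\chi(\theta/h)\}$. The first two derivatives of $u\mapsto\log(1+\lambda\chi(u))$ are bounded by $1/4$ in absolute value. Since $\pi\le h^2$, the moments in (B1) are uniformly bounded, and the expected log-likelihood $\mathcal L_i$ satisfies $-5/4\le\mathcal L_i''\le-3/4$. Moreover,
$$\mathcal L_i'(\theta)=-\theta+\frac\pi h\Psi_i(\theta/h),\qquad\Psi_i(u)=\int f_u\,d\mu_i,\qquad f_u(\lambda)=\frac{\lambda\chi'(u)}{1+\lambda\chi(u)}\in[0,1/4].$$
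Hence the maximizer $\theta_i^\star$ is unique and lies in $[0,h/4]$. This proves the first assertion.

*Separation.* By Rodrigues' formula and integration by parts,
$$\Psi_0(u)-\Psi_1(u)=\frac2{m!}\int_0^1f_u^{(m)}(\lambda)\,\lambda^m(1-\lambda)^m\,d\lambda.$$
The derivative $f_u^{(m)}$ never vanishes. By continuity, $|\Psi_0-\Psi_1|\ge c_m>0$ on $[0,1/4]$. Since $\mathcal L_0'(\theta_0^\star)=0$,
$$|\theta_0^\star-\theta_1^\star|\ge\tfrac45|\mathcal L_1'(\theta_0^\star)|\ge\tfrac45c_m\,\pi/h>2n^{-1/2+\varepsilon}\tag{16}$$
for large $n$, where $\varepsilon=(1-\kappa'/\kappa_0)/4$.

*Coupling the data.* We use Prokhorov's theorem, as stated in Bally and Caramellino (2016, Theorem 2.2). For i.i.d. square-integrable random vectors with nonsingular covariance, the standardized sums converge to the standard Gaussian law in total variation if some finite sum has an absolutely continuous component.

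The vector $(\lambda,\dots,\lambda^M)$ has the same mean and the same nonsingular covariance under $\mu_0$ and $\mu_1$. The sum of $M$ independent copies has a density, because the Jacobian of the power sums is a nonzero multiple of the Vandermonde determinant. The two laws of the sum of $N$ copies are therefore at total variation distance $o(1)$ as $N\to\infty$.

The number of rare observations has the same law under $\mathbb P_0$ and $\mathbb P_1$, and it tends to infinity in probability by (15). We can thus couple the two data sets so that their non-rare observations coincide and, with probability $1-o(1)$, so do the power sums
$$\Sigma_j=\sum_{l\text{ rare}}\lambda_l^j,\qquad0\le j\le M.$$

*Coupling the batches.* A batch is a fixed function of $y_I$ and of the $k$ indicators $\mathbf 1(z^\ell<\lambda_I/t)$. All rare observations have $y=0$. Let $\mathsf e_0,\mathsf e_1$ be the point masses at $0$ and $1$. Given the data, the contribution of the rare observations to the law of the indicators is
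$$\frac1n\sum_{l\text{ rare}}\Big(\mathsf e_0+\frac{\lambda_l}t(\mathsf e_1-\mathsf e_0)\Big)^{\otimes k}=\sum_{j=0}^k\frac{\Sigma_j}{nt^j}\,\nu_j.$$
Here $\nu_j$ is a signed measure that does not depend on the data, with total variation norm at most $\binom kj2^j\le(2k)^j$. Also $0\le\Sigma_j\le n$.

When the coupling succeeds, the two conditional laws of $n^Q$ batches are therefore at total variation distance at most
$$n^Q\sum_{j>M}(2k/t)^j=O\big(n^{Q-(M+1)(\kappa'-\kappa)}\big)=o(1).$$
The two laws of $\check\theta_n$ are then also at distance $o(1)$. By (16), the events $\{|\check\theta_n-\theta_i^\star|<n^{-1/2+\varepsilon}\}$ for $i=0,1$ are disjoint. Their respective probabilities under $\mathbb P_0$ and $\mathbb P_1$ thus sum to at most $1+o(1)$. $\square$

## Appendix E. Technical results

The first lemma uses the standard leave-one-out argument.

**Lemma 2.** *Let $U,U'$ be positive random variables of mean one on the same probability space, and let $R=U\vee U'$. Then*
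$$|\mathbb EF_0(\bar U')-\mathbb EF_0(\bar U)|\le4\,\mathbb E\big[(1\wedge(R/k))\,|U'-U|\big].$$

*Proof.* The function $F_0'$ is $4$-Lipschitz on $[0,\infty)$ and takes values in $[-1,1]$. Put $V^s=(1-s)U+sU'$ for $s\in[0,1]$. Dominated convergence and exchangeability give
$$\frac d{ds}\mathbb EF_0(\bar V^s)=\mathbb E[F_0'(\bar V^s)(U_1'-U_1)].$$
The variable $U_1'-U_1$ is centred and independent of $\bar V^s-V_1^s/k$. We may therefore replace $F_0'(\bar V^s)$ by $F_0'(\bar V^s)-F_0'(\bar V^s-V_1^s/k)$, whose absolute value is at most $\min(2,4R_1/k)$. Integrating over $s$ completes the proof. $\square$

**Lemma 3.** *Let $p>1$, and let $U>0$ satisfy $\mathbb EU=1$ and $\mathbb EU^p\le\rho^{p-1}$. Put $T=8^{1/(p-1)}\rho$. Then*
$$\mathbb EU^{1+u}\le\rho^u\quad(0\le u\le p-1),\qquad\mathbb E[U\wedge T]\ge\tfrac78,\qquad\mathbb P(\bar U<3/4)\le e^{-k/(112T)}.$$

*Proof.* The first bound is Jensen's inequality under the probability measure $U\,d\mathbb P$. The second follows from $\mathbb E(U-T)_+\le T^{1-p}\,\mathbb EU^p\le1/8$.

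For the third, put $\mu=\mathbb E[U\wedge T]$. If $\bar U<3/4$, the average of the variables $U_\ell\wedge T\in[0,T]$ is below $6\mu/7$. By the multiplicative Chernoff bound, this has probability at most $\exp\{-k\mu/(98T)\}\le e^{-k/(112T)}$. $\square$
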